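# Tight $L_\infty$ Sample Complexity of Boolean Polynomials for Every Degree and Every Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy evaluations are needed to approximate a bounded Walsh polynomial within $\varepsilon$ at all $N=2^n$ points of the Boolean cube. For $s$-sparse polynomials, van Doornmalen, Molina, Verdugo and Verschae found the rate $ns^2$ when $s\le n$ and left larger sparsities open. For every $1\le s\le N$, noise level $\sigma\ge\varepsilon$ and fixed confidence, we show that the sample complexity has order
$$\frac{\sigma^2}{\varepsilon^2}\,\min(s^2,N)\,\Big(1+\Big|\log\frac{N}{s^2}\Big|\Big).$$
Thus the rate $ns^2$ persists up to exponentially large sparsity, and the factor $n$ disappears at $s=\sqrt N$. At $s\approx n\sqrt N$, adaptive queries save a factor of order $n/\log n$ over nonadaptive ones. The lower bound rests on a second copy of each answer that the learner never sees. For degree-$d$ polynomials we determine the sample complexity up to universal constants for all $1\le d\le n$, closing a gap that was exponential in $d$.

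## 1 Introduction

Suppose that an objective $f:\{-1,1\}^n\to[-1,1]$ is available only through noisy evaluations. An estimate that is within $\varepsilon$ of $f$ everywhere can replace $f$ in any later optimization problem, whatever its constraints, at a loss of at most $2\varepsilon$. Van Doornmalen, Molina, Verdugo and Verschae [1] studied the number $m^*$ of evaluations needed to produce such an estimate with probability $1-\delta$.

Write $N=2^n$, $L=\log(1/\delta)$ and $D=\sum_{j\le d}\binom nj$. For $s$-sparse polynomials with $s\le n$, they proved
$$c\,\frac{\sigma^2}{\varepsilon^2}(ns^2+sL)\le m^*\le C\,\frac{\sigma^2+1}{\varepsilon^2}(ns^2+sL).$$
For degree $d$ and $\varepsilon\le c/(B_d\sqrt d)$, where $B_d$ is the Boolean Bohnenblust–Hille constant, they proved
$$\frac{c}{d(2e)^dB_d^2}\,\frac{\sigma^2}{\varepsilon^2}D(n+L)\le m^*\le C\Big(D\log(2D)+\frac{\sigma^2}{\varepsilon^2}D(n+L)\Big).$$
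They asked for the rate when $s\gg n$, for a natural class on which adaptivity helps, for the true dependence on $d$, and whether $\sigma^2+1$ can be replaced by $\sigma^2$ plus a separate design cost.

**Our contributions.** We address all four questions.

1. *Every sparsity.* For $\sigma\ge\varepsilon$, fixed $\delta$ and all $1\le s\le N$, Theorem 4.1 gives
$$m^*=\Theta\Big(\frac{\sigma^2}{\varepsilon^2}\min(s^2,N)\big(1+|\log(N/s^2)|\big)\Big).$$
For $s\le2^{(1/2-\gamma)n}$ it gives $m^*=\Theta_\gamma(\sigma^2(ns^2+sL)/\varepsilon^2)$ at every confidence level. For comparison, the constant-confidence lower bound of [1] stops growing at $\sigma^2n^3/\varepsilon^2$.
2. *Adaptivity helps.* At $s=\lceil n\sqrt N\rceil$ and in units of $\sigma^2/\varepsilon^2$, the adaptive rate is $N\log n$ and the nonadaptive rate is $Nn$.
3. *Every degree.* Theorem 3.1 gives $m^*=\Theta(D+\sigma^2D(n+L)/\varepsilon^2)$. Neither the constants nor the range of $\varepsilon$ depend on $d$.
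4. *Low noise.* For every $\sigma\ge0$, sparse polynomials can be learned from $O(sn\log^2(2s)+\sigma^2(ns^2+sL)/\varepsilon^2)$ queries. This bound, Lemma 4.2, only combines standard tools.

**Related work.** Our model is that of [1], and Section 3 keeps their plan of following the trace of a Gaussian posterior. Gaussian priors are classical in lower bounds for randomized approximation [2]. The constants $B_d$ are now known to grow polynomially [3, 4], but this does not remove the factor $(2e)^d$ above. We use Sudakov's inequality instead. For the $L_2$ loss, see [5, 6] in the low-degree case and [7] for lower bounds on adaptive Fourier sampling.

The closest precedent for our sparse rate is due to Collier, Comminges and Tsybakov [8], following Cai and Low [9]. In the Gaussian sequence model, they show that the sum of an $s$-sparse vector in $\mathbb R^N$ has minimax squared error of order $\sigma^2s^2\log(1+N/s^2)$. We borrow their threshold level. Their lower bound does not transfer, because our learner can query any prescribed value $f(x)$ directly. The hard point has to be hidden.

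In adaptive sensing, it is known that sequential tests replace $\log N$ by $\log k$ when locating $k$ spikes [10, 11]. Our screening test and our counting of spike configurations follow this idea. Adaptivity gaps for linear bandits are studied in [12]. Our interpolation by small random increments is in the spirit of Raz and Tal [13], and the large spectrum of a set is a standard tool of additive combinatorics [14]. To our knowledge, the truncation in Lemma 4.4 and the multiscale search behind Proposition 4.3 are new.

## 2 Model

**Fourier–Walsh representation.** Every function on the cube has an expansion $f=\sum_{S\subseteq[n]}\theta_S\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. We write $xy$ for the coordinatewise product, so that $\chi_S(xy)=\chi_S(x)\chi_S(y)$. Norms $\|\cdot\|_{L_p}$ refer to the uniform probability measure. For a family $\Gamma$ of frequencies, let $P_\Gamma f=\sum_{S\in\Gamma}\theta_S\chi_S$. Logarithms are natural, and $c,C$ are positive universal constants that may change between occurrences.

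**Structured classes.** Among the functions with $\|f\|_{L_\infty}\le1$, the class $\mathcal P_{n,d}$ consists of those of degree at most $d$. The class $\mathcal S_{n,s}$ consists of those with at most $s$ nonzero coefficients.

**Adaptive noisy query model.** In round $t\le m$, a possibly randomized learner picks $X_t$ on the basis of the past and receives $Y_t=f(X_t)+\xi_t$. The $\xi_t$ are i.i.d. with an unknown law satisfying $\mathbb Ee^{\lambda\xi_t}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. This agrees with the tail condition in [1] up to a universal factor in $\sigma$.

Let $m^*(\mathcal F,\varepsilon,\delta)$ be the least $m$ for which some learner achieves $\mathbb P_f(\|\widehat f-f\|_{L_\infty}>\varepsilon)\le\delta$ for all $f\in\mathcal F$ and all such noise laws. Define $m^{\rm na}$ in the same way for learners that choose all queries before seeing any answer. Running time is unrestricted. Throughout, $0<\delta\le1/4$, and all lower bounds use $\mathcal N(0,\sigma^2)$ noise. The cited results (T1)–(T7) are stated in Appendix A.

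**The cost of confidence.** A standard two-point argument serves both classes.

**Lemma 2.1.** *Let $\mathcal A$ be a nonempty family of frequencies, and suppose that $\mathcal F$ contains every function bounded by $1$ with spectrum in $\mathcal A$. If $\varepsilon\le1/3$, then $m^*(\mathcal F,\varepsilon,\delta)\ge\sigma^2|\mathcal A|L/(14\varepsilon^2)$.*

*Proof.* Assume $\sigma>0$ and put $f_x(y)=3\varepsilon|\mathcal A|^{-1}\sum_{S\in\mathcal A}\chi_S(xy)$. Then $\|f_x\|_{L_\infty}=3\varepsilon$. For each $y$, the average of $f_x(y)^2$ over $x$ is $9\varepsilon^2/|\mathcal A|$. By (T1), some $x$ has $\mathrm{KL}(\mathbb P_0\|\mathbb P_{f_x})\le9m\varepsilon^2/(2\sigma^2|\mathcal A|)$. A successful learner distinguishes $0$ from $f_x$ with both error probabilities at most $\delta$. So this divergence is at least $(1-2\delta)\log\frac{1-\delta}{\delta}\ge L/3$. ∎

## 3 Low-degree Walsh polynomials

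**Theorem 3.1 (Every degree).** *There are universal constants $c,C,\varepsilon_0>0$ such that, for $1\le d\le n$, $\sigma\ge0$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\Big(D+\frac{\sigma^2}{\varepsilon^2}D(n+L)\Big)\le m^*(\mathcal P_{n,d},\varepsilon,\delta)\le m^{\rm na}(\mathcal P_{n,d},\varepsilon,\delta)\le C\Big(D+\frac{\sigma^2}{\varepsilon^2}D(n+L)\Big).$$

Both proofs use the unit vectors $u_x=D^{-1/2}(\chi_S(x))_{|S|\le d}$. The average of $u_xu_x^\top$ over the cube is $I/D$.

### 3.1 Low-degree upper bound

By (T5) there are weights $w_x\ge0$, at most $4D$ of them nonzero, such that $I\preceq\sum_xw_xu_xu_x^\top\preceq9I$. Taking traces gives $\sum_xw_x\le9D$.

Let $r=1+\lfloor2\sigma^2\log(2N/\delta)/\varepsilon^2\rfloor$, and query each $x$ exactly $r\lceil w_x\rceil$ times. This takes at most $13Dr$ queries, and the Gram matrix $M=\sum_tu_{X_t}u_{X_t}^\top$ satisfies $M\succeq rI$. The least-squares error at $x$ equals $\sum_t(u_x^\top M^{-1}u_{X_t})\xi_t$. It is subgaussian with variance proxy $\sigma^2u_x^\top M^{-1}u_x\le\sigma^2/r$. A union bound over the cube finishes the proof. ∎

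### 3.2 Low-degree lower bound

We put a Gaussian prior on all $D$ coefficients. If the learner removes only a small fraction of its trace, then exponentially many values of $f$ remain well separated under the posterior. The next lemma, proved in Appendix B, expresses this.

**Lemma 3.2 (Posterior width).** *There are universal $c_1,n_0>0$ such that the following holds for $n\ge n_0$. If $W\sim\mathcal N(0,\Sigma)$ with $0\preceq\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le D/64$, then $\mathbb P(\max_x\langle W,u_x\rangle>c_1\sqrt n)\ge3/4$.*

*Proof of the lower bound in Theorem 3.1.* Lemma 2.1 gives the term $\sigma^2DL/\varepsilon^2$. Together with $m^*\ge1$, it also settles the case $n<n_0$.

Let $n\ge n_0$ and $\mu=\varepsilon/(c_1\sqrt n)$. Draw $G\sim\mathcal N(0,I_D)$ and put $f(x)=\mu\langle G,u_x\rangle$. If $\varepsilon\le c_1/4$, then $\mathbb P(f\notin\mathcal P_{n,d})\le2Ne^{-8n}<1/8$. A successful learner therefore fails with probability at most $3/8$ under this prior.

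The query rule contributes to the likelihood a factor that does not depend on $G$. Hence the posterior is Gaussian with covariance $\Sigma=(I+J)^{-1}$, where $J=\mu^2\sigma^{-2}\sum_tu_{X_t}u_{X_t}^\top$. It follows that
$$\operatorname{tr}(I-\Sigma)\le\min(\operatorname{rank}J,\operatorname{tr}J)\le m\min(1,\mu^2/\sigma^2).$$
When $\sigma=0$, the matrix $I-\Sigma$ is the projection onto the span of the $u_{X_t}$, and its trace is at most $m$.

Suppose that $m\le\frac D{64}\max(1,\sigma^2/\mu^2)$. By Lemma 3.2 and (T4), every $L_\infty$ ball of radius $\varepsilon$ has posterior mass at most $1/4$. The learner then fails with probability at least $3/4$, a contradiction. ∎

## 4 Sparse Walsh polynomials

The rate depends on how far $s^2$ is from $N$. We measure this by
$$\Lambda=4\max(N/s^2,\;s^2/N).$$

**Theorem 4.1 (Every sparsity).** *There are universal constants $c,C,\varepsilon_0>0$ such that, for $1\le s\le N$ and $0<\varepsilon\le\min(\varepsilon_0,\sigma)$,*
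$$c\,\frac{\sigma^2}{\varepsilon^2}\min(s^2,N)\log\Lambda\;\le\;m^*(\mathcal S_{n,s},\varepsilon,\delta)\;\le\;C\,\frac{\sigma^2}{\varepsilon^2}\min(s^2,N)\log\frac\Lambda\delta.\tag{4.1}$$
*The two sides have the same order whenever $\delta\ge\Lambda^{-O(1)}$, and in particular for fixed $\delta$. Moreover:*

*(i) If $s\le2^{(1/2-\gamma)n}$ with $\gamma>0$, then $m^*(\mathcal S_{n,s},\varepsilon,\delta)=\Theta_\gamma\big(\sigma^2(ns^2+sL)/\varepsilon^2\big)$.*

*(ii) If $s\ge L\sqrt N$, then $m^*(\mathcal S_{n,s},\varepsilon,\delta)=\Theta\big(\sigma^2N\log(\Lambda/\delta)/\varepsilon^2\big)$.*

*(iii) If $s\ge n\sqrt N$, then $m^{\rm na}(\mathcal S_{n,s},\varepsilon,1/4)=\Theta(\sigma^2Nn/\varepsilon^2)$.*

The assumption $\varepsilon\le\sigma$ is needed only for the upper bounds.

### 4.1 Sparse sample complexity upper bound

We start from sparse least squares on a restricted-isometry design. The analysis is standard (see [15]) and is recalled in Appendix C.1.

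**Lemma 4.2 (Sparse least squares).** *Let $\sigma\ge0$ and $m\ge Csn\log^2(2s)$. From at most $m$ nonadaptive queries to an $s$-sparse $f$, one can compute an $s$-sparse $g$ such that $\|f-g\|_{L_2}^2\le C\sigma^2(sn+L)/m$ with probability at least $1-\delta$. Consequently,*
$$m^{\rm na}(\mathcal S_{n,s},\varepsilon,\delta)\le C\Big(sn\log^2(2s)+\frac{\sigma^2}{\varepsilon^2}(ns^2+sL)\Big).\tag{4.2}$$

When $\varepsilon\le\sigma$, the first term of (4.2) is absorbed by the second. This gives the upper bound in (i). Querying every point equally often costs $O(\sigma^2N(n+L)/\varepsilon^2)$, which gives the upper bound in (iii). The remaining task is to replace $n$ by $\log\Lambda$ when $s$ is close to $\sqrt N$.

**Proposition 4.3 (Adaptive correction).** *The upper bound in (4.1) holds.*

*Outline.* The estimate $g$ of Lemma 4.2 is accurate outside a small exceptional set of points. We locate these points and correct $g$ there. Thresholding the empirical coefficients of $f-g$ exposes the errors caused by large coefficients. If many errors are instead caused by small coefficients, the responsible frequencies must correlate with the exceptional set. Those frequencies can then be identified from a small random sample of that set. This shrinks the set through a sequence of scales, at summable cost, until only $(\Lambda/\delta)^{O(1)}$ points remain. The last union bound runs over those points only. The full proof is in Appendix C.2.

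### 4.2 Sparse sample complexity lower bound

The hard functions are sums of many small random Walsh terms whose signs are biased so that they add up at a hidden point $x$. We introduce this bias gradually and show that the output of the learner barely changes. The difficulty is that adaptive queries may become correlated with $x$ along the way.

To control this, we extend the experiment. Each query also produces a *ghost answer* $Y'_t=f(X_t)+\xi'_t$, with fresh $\mathcal N(0,\sigma^2)$ noise, which is never shown to the learner. From now on, $\mathbb P_f$ is the law of the extended transcript, including the learner's random seed. It is defined for every real function $f$.

It is convenient to treat signs as one more coordinate. Identify the cube with the face $\{x_{n+1}=-1\}$ of $\mathbb G=\{-1,1\}^{n+1}$. On this face, each $\chi_S$ with $S\subseteq[n+1]$ is a Walsh function or its negative. Let $\mathbb E_S$ denote the average over all $2N$ such sets. For $x,y$ in the face,
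$$\mathbb E_S\chi_S(x)=0,\qquad\mathbb E_S\chi_S(x)\chi_S(y)=\mathbf 1\{x=y\}.\tag{4.3}$$

**Lemma 4.4 (Ghost truncation).** *Fix an $m$-query learner and $a>0$, and put $\kappa=ma^2/\sigma^2$. There are events $\mathcal G_x$, indexed by the cube and determined by $(X_t,Y_t-Y'_t)_{t\le m}$, such that for every function $f$:*

*(a) $\sum_x\mathbb P_f(\mathcal G_x^c)\le N/16$.*

*(b) For every $x$, every $p\ge1$ and every event $E\subseteq\mathcal G_x$,*
$$\big|\mathbb E_S\big[\chi_S(x)\,\mathbb P_{f+a\chi_S}(E)\big]\big|\le\frac{8e^{6\kappa p}}{\sqrt N}\,\mathbb P_f(E)^{1-1/p}.$$

*Proof.* By scaling, assume $\sigma=1$. Given the query points, define for $y\in\mathbb G$ and $w\in\mathbb R^m$
$$H_y(w)=\mathbb E_S\Big[\chi_S(y)\exp\Big(a\sum_tw_t\chi_S(X_t)\Big)\Big].$$
Then $\partial H_y/\partial w_t=aH_{yX_t}$.

Let $T$ be the symmetric stochastic matrix on $\mathbb G$ given by $(T\varphi)(y)=m^{-1}\sum_t\varphi(yX_t)$. Put $V=\sum_{j\ge0}2^{-j}T^j$. Entrywise we have $V\ge I$ and $VT\le2V$, and each column of $V$ sums to $2$. Define
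$$\Psi_x(w)=\frac1N+\sum_{y\in\mathbb G}V(x,y)H_y(w)^2,\qquad\beta=\frac{8e^{2\kappa}}{\sqrt N},\qquad\mathcal G_x=\{\Psi_x(Y-Y')\le\beta^2\}.$$

*The logarithm of $\Psi_x$ is Lipschitz.* By Cauchy–Schwarz,
$$\Big(\frac{\partial\Psi_x}{\partial w_t}\Big)^2=4a^2\Big(\sum_yV(x,y)H_yH_{yX_t}\Big)^2\le4a^2\,\Psi_x\sum_yV(x,y)H_{yX_t}^2.$$
Summing over $t$ gives
$$\|\nabla\Psi_x\|_2^2\le4\kappa\,\Psi_x\sum_y(VT)(x,y)H_y^2\le8\kappa\,\Psi_x^2.$$
So $\log\Psi_x$ is $\sqrt{8\kappa}$-Lipschitz, whatever the query points are.

*Proof of (a).* By Parseval's identity on $\mathbb G$,
$$\sum_{x\in\mathbb G}\Psi_x(w)=2+2\,\mathbb E_S\exp\Big(2a\sum_tw_t\chi_S(X_t)\Big).$$
Conditionally on the past and on $X_t$, the difference $Y_t-Y'_t$ has law $\mathcal N(0,2)$. At $w=Y-Y'$, the right side therefore has expectation $2+2e^{4\kappa}\le4e^{4\kappa}$. Markov's inequality gives $\sum_x\mathbb P_f(\mathcal G_x^c)\le4e^{4\kappa}/\beta^2=N/16$.

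*Proof of (b).* Write $\xi_t=Y_t-f(X_t)$ and $\xi'_t=Y'_t-f(X_t)$. The query rule cancels from the likelihood ratio, so
$$\frac{d\mathbb P_{f+a\chi_S}}{d\mathbb P_f}=\exp\Big(a\sum_t(\xi_t+\xi'_t)\chi_S(X_t)-\kappa\Big).$$
The left side of (b) thus equals $e^{-\kappa}\,|\mathbb E_f[H_x(\xi+\xi')\mathbf 1_E]|$. Put
$$\Delta=\tfrac12\log\Psi_x(\xi+\xi')-\tfrac12\log\Psi_x(\xi-\xi').$$
Since $H_x^2\le\Psi_x$ and $\xi-\xi'=Y-Y'$, we have $|H_x(\xi+\xi')|\le\beta e^\Delta$ on $\mathcal G_x$.

Under $\mathbb P_f$, the vector $\xi'$ is standard Gaussian and independent of $(X,\xi)$, because the learner never sees $Y'$. For fixed $(X,\xi)$, the function $\Delta$ is $\sqrt{8\kappa}$-Lipschitz in $\xi'$. It is also odd in $\xi'$, so its conditional mean is zero. By (T2), $\mathbb E_fe^{p\Delta}\le e^{4\kappa p^2}$. Hölder's inequality now bounds the left side of (b) by $\beta e^{4\kappa p}\,\mathbb P_f(E)^{1-1/p}$, which proves the claim. ∎

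We next define the priors. Fix an integer $k\ge1$ and a real $\ell>0$, and set $a=6\varepsilon/\ell$. For a function $\omega\ge0$ on the cube with $\sum_y\omega(y)\le k$, let $\Pi_\omega$ be the law of
$$f=a\sum_{S\subseteq[n+1]}Z_S\chi_S,\qquad Z_S\sim\operatorname{Poisson}\Big(\frac{\ell}{2N}\Big(k+\sum_y\omega(y)\chi_S(y)\Big)\Big)\ \text{independent}.\tag{4.4}$$
When $\omega=\mathbf 1_A$, this is a sparse function with a spike at each point of $A$. The following lemma is proved in Appendix C.3.

**Lemma 4.5 (Sparse spikes).** *There is a universal $C_1$ with the following property. Suppose that $\varepsilon\le1/7$, $|A|\le k$ and*
$$C_1k(n+L)\le\ell\le s/(2k).\tag{4.5}$$
*Then $f\sim\Pi_{\mathbf 1_A}$ satisfies $f\in\mathcal S_{n,s}$ and $\|f-6\varepsilon\mathbf 1_A\|_{L_\infty}\le\varepsilon$ with probability at least $1-\delta/4$.*

**Proposition 4.6 (Hidden-spike lower bound).** *Let $\varepsilon\le1/7$ and $k\le N/2$, and assume (4.5). For $1\le p\le\log(k/\delta)$,*
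$$m^*(\mathcal S_{n,s},\varepsilon,\delta)\ge\frac{\sigma^2}{\varepsilon^2}\cdot\frac{\ell^2}{216\,p}\log\frac{p\sqrt N}{43\,\ell}.\tag{4.6}$$
*If $k=1$, the same bound holds for $m^{\rm na}$ in the wider range $1\le p\le\log(N/\delta)$.*

*Proof.* Fix a successful $m$-query learner and put $\widehat A=\{y:\widehat f(y)>3\varepsilon\}$. By Lemma 4.5, whenever $|A|\le k$,
$$\mathbb P_{f\sim\Pi_{\mathbf 1_A}}(\widehat A\ne A)\le5\delta/4\le5/16.\tag{4.7}$$

Choose $(A,x)$ uniformly among pairs with $|A|=k-1$ and $x\notin A$. For $\tau\in[0,1]$, define
$$E_{A,x}=\{\widehat A=A\}\cap\mathcal G_x,\qquad u(\tau)=\mathbb E_{A,x}\,\mathbb E_{f\sim\Pi_{\mathbf 1_A+\tau\mathbf 1_{\{x\}}}}\mathbb P_f(E_{A,x}).$$

*The endpoints.* At $\tau=0$ and given $A$, the prior does not depend on $x$, which ranges over at least $N/2$ points. Lemma 4.4(a) and (4.7) give $u(0)\ge1-\frac5{16}-\frac18=\frac9{16}$.

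At $\tau=1$, condition on $A'=A\cup\{x\}$. The $k$ events $\{\widehat A=A'\setminus\{x\}\}$ with $x\in A'$ are disjoint, and each implies $\widehat A\ne A'$. Hence $u(1)\le5\delta/(4k)$.

Put $R=k/\delta\ge4$. Then $u(1)/u(0)\le20/(9R)$. Since $p\le\log R$, we get $(u(1)/u(0))^{1/p}\le e^{-1}(20/9)^{1/\log4}<2/3$. Therefore
$$|u(0)^{1/p}-u(1)^{1/p}|\ge3/16.\tag{4.8}$$

*The derivative.* For $Z\sim\operatorname{Poisson}(\nu)$ and bounded $\varphi$, we have $\frac d{d\nu}\mathbb E\varphi(Z)=\mathbb E[\varphi(Z+1)-\varphi(Z)]$. Apply this to each $Z_S$. The subtracted terms vanish because $\mathbb E_S\chi_S(x)=0$, so
$$u'(\tau)=\ell\;\mathbb E_{A,x}\,\mathbb E_{f\sim\Pi_{\mathbf 1_A+\tau\mathbf 1_{\{x\}}}}\mathbb E_S\big[\chi_S(x)\,\mathbb P_{f+a\chi_S}(E_{A,x})\big].$$
Lemma 4.4(b) and Jensen's inequality give $|u'|\le8\ell N^{-1/2}e^{6\kappa p}u^{1-1/p}$. Integrate the derivative of $(u+\eta)^{1/p}$ and let $\eta\downarrow0$. With (4.8), this yields
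$$\frac3{16}\le\frac{8\ell}{p\sqrt N}\,e^{6\kappa p}.$$
Substituting $\kappa=36m\varepsilon^2/(\sigma^2\ell^2)$ proves (4.6).

*Nonadaptive learners.* Take $k=1$, so that $A=\emptyset$, and use the events $\{\widehat A=\{x\}\}\cap\mathcal G_x$ instead. The law of $(X,Y-Y')$ no longer depends on $f$. So Lemma 4.4(a) also applies at $\tau=1$ and gives $u(1)\ge9/16$. Disjointness gives $u(0)\le5\delta/(4N)$. Thus (4.8) holds with $R=N/\delta$, and the derivative bound is unchanged. ∎

*Proof of the lower bounds in Theorem 4.1.* For bounded $n$ they all follow from Lemma 2.1, so let $n$ be large. For (4.1) it suffices to take $\delta=1/4$. There are three cases.

- If $s<600C_1n$, apply (T7) at sparsity $\min(s,n)$. It gives $m^*\ge c\sigma^2ns^2/\varepsilon^2$, and $\log\Lambda\le3n$.
- If $600C_1n\le s\le\sqrt N$, take $k=p=1$ and $\ell=s/200$. Then (4.5) holds, and the logarithm in (4.6) is at least $\frac12\log\Lambda$.
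- If $s>\sqrt N$, put $r=s/\sqrt N$, $k=\lceil\sqrt r\rceil$, $p=\log(4k)$ and $\ell=p\sqrt N/200$. Then $kp\le16r$ and $\ell/k\ge N^{1/4}/400$, so (4.5) holds. Now (4.6) gives $m^*\ge c\sigma^2Np/\varepsilon^2$, and $p\ge\frac14\log\Lambda$.

For (i), combine (4.1), where $\log\Lambda\ge\gamma n$, with Lemma 2.1 for any $s$ frequencies. For (ii), combine (4.1) with (4.6) at $k=1$, $p=L$ and $\ell=p\sqrt N/200$. For (iii), use the nonadaptive form of (4.6) with $p=\log N$ and $\ell=p\sqrt N/200$. ∎

## 5 Open directions

Theorem 4.1 does not determine the dependence on very small $\delta$ outside the ranges (i) and (ii). The exact sparse rate for $\sigma\ll\varepsilon$ also remains open, although (4.2) and all our lower bounds still apply there. Finally, our sparse learners use exhaustive least squares and very large constants. It would be useful to attain the same rates with a practical algorithm.

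## Appendix A. Tools for upper and lower bounds

**(T1) Divergence decomposition** [16, Lemma 15.1]. Under Gaussian noise, every learner satisfies $\mathrm{KL}(\mathbb P_f\|\mathbb P_g)=(2\sigma^2)^{-1}\sum_t\mathbb E_f[(f-g)(X_t)^2]$.

**(T2) Gaussian concentration** [17, Theorem 5.5]. If $G$ is a standard Gaussian vector and $\varphi$ is $\lambda$-Lipschitz, then $\mathbb Ee^{p(\varphi(G)-\mathbb E\varphi(G))}\le e^{p^2\lambda^2/2}$ for all real $p$.

**(T3) Sudakov's inequality** [17, Theorem 13.4]. If $Z_1,\dots,Z_M$ are centered and jointly Gaussian with $\mathbb E(Z_i-Z_j)^2\ge\alpha^2$ for $i\ne j$, then $\mathbb E\max_iZ_i\ge c\alpha\sqrt{\log M}$.

**(T4) Anderson's inequality** [18]. A centered Gaussian measure gives a symmetric convex set at least as much mass as any translate of that set.

**(T5) Spectral sparsification** [19]. If $\sum_iv_iv_i^\top=I_D$, there are $w_i\ge0$, at most $4D$ of them nonzero, with $I\preceq\sum_iw_iv_iv_i^\top\preceq9I$.

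**(T6) Restricted isometry** [20]. There is a list of $m_1\le Csn\log^2(2s)$ points of the cube such that $m_1^{-1}\sum_th(x_t)^2\ge\frac12\|h\|_{L_2}^2$ for every $2s$-sparse $h$.

**(T7) Small sparsity** [1, Theorem 4.1]. For $s\le n$ and $\varepsilon\le\varepsilon_0$, we have $m^*(\mathcal S_{n,s},\varepsilon,1/4)\ge c\sigma^2ns^2/\varepsilon^2$.

## Appendix B. Omitted proofs of Section 3

*Proof of Lemma 3.2.* Call $x$ and $y$ *far* if the set $T$ of coordinates where they differ has size in $[n/4,3n/4]$. We first show that far points satisfy $\|u_x-u_y\|_2^2\ge3/8$.

This squared distance equals $4\,\mathbb P(|S\cap T|\text{ is odd})$, where $S$ is uniform among sets of size at most $d$. Condition on $|S|=j$ with $1\le j\le n-1$. Swap a uniform element of $S$ with a uniform element of its complement. The new set has the same law as $S$. The swapped pair is a uniform ordered pair of distinct coordinates, so the parity changes with probability
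$$\frac{2|T|(n-|T|)}{n(n-1)}\ge\frac38.$$
When it changes, one of the two sets meets $T$ in an odd number of elements. The conditional probability of odd parity is therefore at least $3/16$. For $n\ge2$, the sizes $0$ and $n$ have total probability at most $1/2$. The claim follows.

The average of $u_x^\top(I-\Sigma)u_x$ over $x$ is $\operatorname{tr}(I-\Sigma)/D\le1/64$. So at least $N/2$ points are *good*, meaning that this quantity is at most $1/32$. If $x$ and $y$ are good and far, then
$$\mathbb E\langle W,u_x-u_y\rangle^2\ge\frac38-\frac4{32}=\frac14.$$

By Hoeffding's inequality, at most $2Ne^{-n/8}$ points fail to be far from a given point. A greedy choice gives at least $e^{n/8}/4$ good points that are pairwise far. By (T3), $\mathbb E\max_x\langle W,u_x\rangle\ge2c_1\sqrt n$ for a universal $c_1>0$ and large $n$.

Since $\Sigma\preceq I$, this maximum is a $1$-Lipschitz function of a standard Gaussian vector. By (T2), it is at most $c_1\sqrt n$ with probability at most $e^{-c_1^2n/2}$. This is below $1/4$ for $n\ge n_0$. ∎

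## Appendix C. Omitted proofs of Section 4

### C.1 Proof of Lemma 4.2

Repeat the design (T6) $\lfloor m/m_1\rfloor$ times, and let $g$ minimize the sum of squared residuals among $s$-sparse functions. Let $\mathbf h$ be the vector of values of $g-f$ at the queries. Optimality gives $\|\mathbf h\|_2^2\le2\langle\xi,\mathbf h\rangle$.

The vector $\mathbf h$ lies in one of at most $N^{2s}$ fixed subspaces of dimension at most $2s$. The unit sphere of each has a $\frac12$-net of size at most $5^{2s}$. Thus $\|\mathbf h\|_2\le4\max_w\langle\xi,w\rangle$, where $w$ runs over these nets. A union bound gives $\|\mathbf h\|_2^2\le32\sigma^2(2s\log(5N)+L)$ with probability at least $1-\delta$.

By (T6), $\|\mathbf h\|_2^2\ge\frac m4\|g-f\|_{L_2}^2$, which proves the first claim. The second follows from $\|g-f\|_{L_\infty}\le\sqrt{2s}\,\|g-f\|_{L_2}$. ∎

### C.2 Proof of Proposition 4.3

Put $K=K_0\Lambda/\delta$, where $K_0$ is a large universal constant. If $K>N^{1/1000}$, then $n+L\le C\log(\Lambda/\delta)$, and the two nonadaptive bounds of Section 4.1 suffice. So assume
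$$K_0\le K\le N^{1/1000}.$$
In particular, $N/K\le s^2\le NK$, and both $K$ and $N$ are as large as we wish.

Replace each query by the average of $\lceil64\sigma^2/\varepsilon^2\rceil\le65\sigma^2/\varepsilon^2$ queries, and measure values in units of $\varepsilon/8$. The noise is now $1$-subgaussian. We must reach uniform error $8$ with $C\min(s^2,N)\log K$ queries.

#### Step 1: the exceptional set

Apply Lemma 4.2 with $\lfloor N/K\rfloor$ queries and failure probability $1/N$. The residual $h=f-g$ is $2s$-sparse, and $\|h\|_{L_2}^2\le CsnK/N$. Using $\|h\|_{L_\infty}\le\sqrt{2s}\|h\|_{L_2}$, we obtain
$$\|h\|_{L_2}^2\le N^{-2/5},\qquad\|h\|_{L_\infty}\le N^{1/10}.\tag{C.1}$$
From now on we subtract $g$ from all answers, and $\theta_S$ denotes a coefficient of $h$.

Reserve $8n$ answers at each point $x$, and let $v(x)$ be their average. As the noise is i.i.d., we may regard these answers as drawn in advance and pay for them only when $v(x)$ is first read. With probability at least $1-2Ne^{-4n}\ge1-1/N$, we have $\|v-h\|_{L_\infty}\le1$. Condition on $g$ and $v$, assuming this bound and (C.1).

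Let $\Omega=\{x:|v(x)|\ge7\}$. Outside $\Omega$ we have $|h|\le8$. On $\Omega$ we have
$$|h|\ge6,\qquad|h|\le\tfrac87|v|,\qquad vh\ge\tfrac67v^2.\tag{C.2}$$
It suffices to find $\Omega$, since $g+v\mathbf 1_\Omega$ has uniform error at most $8$.

Let $F\subseteq\Omega$ be the set found so far, initially empty, and let $U=\Omega\setminus F$. For $A\subseteq\Omega$, put $\Phi(A)=\sum_{x\in A}v(x)^2$, so that $\Phi(A)\ge49|A|$. By (C.1) and (C.2), $\Phi(\Omega)\le N$.

#### Step 2: three subroutines

Each call below uses fresh queries, apart from reading $v$.

**Lemma C.1 (Screening).** *Given a set $\mathcal L$ of points and an integer $W\ge2$, one can return a subset of $\mathcal L\cap U$, with its values of $v$, such that each point of $\mathcal L\cap U$ is lost with probability at most $2e^{-W}$. The number of queries is at most $2W|\mathcal L|$ plus a nonnegative term of expectation at most $CW(e^{-W}|\mathcal L|+n^2N^{3/5})$.*

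*Proof.* At each $x\in\mathcal L\setminus F$, run tests $j=1,\dots,n$. Test $j$ averages $2jW$ answers and discards $x$ if the average has absolute value below $5$. If $x$ survives all tests, read $v(x)$ and return $x$ if it lies in $\Omega$.

By (C.2), a point of $U$ is discarded with probability at most $\sum_je^{-jW}\le2e^{-W}$. A point with $|h(x)|\le4$ passes test $j$ with probability at most $2e^{-jW}$. Its expected cost after the first test is therefore at most
$$\sum_{j\ge1}4(j+1)We^{-jW}+16ne^{-nW}\le CWe^{-W}.$$
By (C.1), at most $N^{3/5}$ points have $|h|>4$. Each of them costs at most $Cn^2W$. ∎

**Lemma C.2 (Selection).** *Let $1\le M\le N^{1/20}$ and $0<\rho\le1/4$. Using $q=\lceil200s^2M^{-2}\log(1/\rho)\rceil$ queries, one can find a family $\Gamma$ such that, with probability at least $1-4\rho$,*
$$|\Gamma|\le2s+\rho N,\qquad\sum_{S\notin\Gamma}|\theta_S|\le M.$$

*Proof.* Query uniform random points and put $\widetilde\theta_S=q^{-1}\sum_i(h(X_i)+\xi_i)\chi_S(X_i)$. Let $t=M/(5s)$ and $\Gamma=\{S:|\widetilde\theta_S|>t\}$.

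Suppose $|\lambda|\|h\|_{L_\infty}\le1$. Since $e^y\le1+y+y^2$ for $y\le1$, each centered summand has moment generating function at most $\exp(\lambda^2/2+\lambda^2\|h\|_{L_2}^2)\le e^{\lambda^2}$. By (C.1) we may take $\lambda=\pm t/2$. As $qt^2\ge8\log(1/\rho)$, this gives
$$\mathbb P(|\widetilde\theta_S-\theta_S|\ge y)\le2e^{-qty/4}\le2\rho^{2y/t}\qquad(y\ge t).$$

The expected number of selected frequencies with $\theta_S=0$ is at most $2\rho^2N$. By Markov's inequality, the size bound fails with probability at most $2\rho$.

Coefficients with $|\theta_S|\le2t$ contribute at most $4st$ to the sum. A larger coefficient is missed with probability at most $2\rho^{|\theta_S|/t}$. Since $y\rho^y$ decreases for $y\ge2$, its expected contribution is at most $4t\rho^2$. The larger coefficients therefore contribute more than $st$ with probability at most $8\rho^2\le2\rho$. ∎

**Lemma C.3 (Prediction).** *Given $\Gamma$ and $F$, one can use $q$ queries to compute a function $\widetilde h=P_\Gamma h+z$ such that, with $\mathcal L=\{x:|\widetilde h(x)|\ge2\}$,*
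$$\mathbb E\sum_{x\in U}z(x)^2\le\frac{3|\Gamma|}q\,\Phi(U),\qquad\mathbb E|\mathcal L|\le N^{3/5}+\frac{N|\Gamma|}q.$$

*Proof.* Let $r=h-v\mathbf 1_F$ and $k_\Gamma=\sum_{S\in\Gamma}\chi_S$, so that $\sum_yk_\Gamma(y)^2=N|\Gamma|$. The function $v\mathbf 1_F$ is known. From uniform random queries we can therefore compute
$$\widetilde h(x)=P_\Gamma(v\mathbf 1_F)(x)+\frac1q\sum_{i=1}^q(r(X_i)+\xi_i)\,k_\Gamma(xX_i).$$
Its mean is $P_\Gamma h(x)$, and
$$\mathbb Ez(x)^2\le\frac1{qN}\sum_y(r(y)^2+1)\,k_\Gamma(xy)^2.\tag{C.3}$$

We have $r^2+1\le65+\frac{64}{49}v^2\mathbf 1_U$. Summing (C.3) over $x\in U$ gives at most $\frac{|\Gamma|}q\big(65|U|+\frac{64}{49}\Phi(U)\big)$. This proves the first bound.

Since $|r|\le|h|$, averaging (C.3) over the cube gives $\mathbb E\|\widetilde h\|_{L_2}^2\le\|h\|_{L_2}^2+2|\Gamma|/q$. The second bound follows from (C.1) and $|\mathcal L|\le N\|\widetilde h\|_{L_2}^2/4$. ∎

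We analyze an idealized run in which any point lost by screening is restored for free. It agrees with the real run until a point is lost, and we count every loss as a failure.

#### Step 3: one scale

**Lemma C.4.** *Let $K^4\le B\le N^{1/20}$, and suppose that $\Phi(U)\le B^{40}$. There is a procedure that achieves $\Phi(U)\le B^{20}$ with failure probability at most $1/B$. Its expected number of queries before any failure is at most $N/B$.*

*Proof.* Apply Lemma C.2 with $M=B$ and $\rho=B^{-6}$. Except with probability $4B^{-6}$, it gives a family $\Gamma_0$ with
$$|\Gamma_0|\le2N/B^6,\qquad\sum_{S\notin\Gamma_0}|\theta_S|\le B.$$
Put $W=\lceil50\log B\rceil$, and repeat the following round $J=\lceil120B\log B\rceil$ times. The sets $F$ and $U$ change only at the end of a round.

1. Form $Q$ by including each point of the cube independently with probability $B^{-3}$. Screen $Q$ to obtain $Q\cap U$.
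2. Put $\widetilde\psi(S)=\sum_{x\in Q\cap U}v(x)\chi_S(x)$ and $\Gamma=\Gamma_0\cup\{S:\widetilde\psi(S)^2>B^6\,\Phi(Q\cap U)\}$.
3. Apply Lemma C.3 with $q=\lceil N/B^3\rceil$. Screen the resulting set $\mathcal L$ and add $\mathcal L\cap U$ to $F$.

By Parseval's identity, $\sum_S\widetilde\psi(S)^2=N\Phi(Q\cap U)$. Hence $|\Gamma|\le3N/B^6$ and $|\Gamma|/q\le3B^{-3}$.

*Progress in one round.* Condition on the past, and suppose that $\Phi:=\Phi(U)>B^{20}$. We claim that
$$\mathbb E\,\Phi(U\cap\mathcal L)\ge\frac{\Phi}{3B}.\tag{C.4}$$

Let $\psi(S)=\sum_{x\in U}v(x)\chi_S(x)$. Then $\widetilde\psi(S)$ has mean $B^{-3}\psi(S)$ and variance at most $B^{-3}\Phi$. Also $\mathbb E\,\Phi(Q\cap U)=B^{-3}\Phi$. By the definition of $\Gamma$,
$$B^{-3}|\psi(S)|\,\mathbf 1\{S\notin\Gamma\}\le|\widetilde\psi(S)-B^{-3}\psi(S)|+B^3\sqrt{\Phi(Q\cap U)}.$$
Taking expectations gives $\mathbb E[|\psi(S)|\mathbf 1\{S\notin\Gamma\}]\le2B^{9/2}\sqrt\Phi$. Summing against $|\theta_S|$ over $S\notin\Gamma_0$, we obtain
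$$\mathbb E\Big|\sum_{x\in U}v(x)(h-P_\Gamma h)(x)\Big|=\mathbb E\Big|\sum_{S\notin\Gamma}\theta_S\psi(S)\Big|\le2B^{11/2}\sqrt\Phi\le\frac\Phi{14}.$$
Together with (C.2), this yields
$$\mathbb E\sum_{x\in U}v(x)P_\Gamma h(x)\ge\frac{11}{14}\Phi.\tag{C.5}$$

We now bound the same sum from above. On $U\cap\mathcal L$ we have $|P_\Gamma h|\le|h|+B\le B|v|$. On $U\setminus\mathcal L$ we have $|P_\Gamma h|\le2+|z|\le\frac27|v|+|z|$. So
$$\sum_{x\in U}v(x)P_\Gamma h(x)\le B\,\Phi(U\cap\mathcal L)+\frac27\Phi+\Big(\Phi\sum_{x\in U}z(x)^2\Big)^{1/2}.$$
By Lemma C.3, the last term has expectation at most $3B^{-3/2}\Phi\le\Phi/14$. Comparing with (C.5) gives $B\,\mathbb E\Phi(U\cap\mathcal L)\ge3\Phi/7$, which proves (C.4).

*Failure probability.* By (C.4), each round multiplies the expectation of $\Phi(U)\mathbf 1\{\Phi(U)>B^{20}\}$ by at most $1-1/(3B)$. After $J$ rounds this expectation is at most $1$. Hence $\Phi(U)>B^{20}$ has probability at most $B^{-20}$.

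There are $2J\le B^2$ screenings, and $|U|\le B^{40}$ in each. So a point is lost with probability at most $2B^{-8}$. The three failure probabilities sum to at most $1/B$.

*Cost.* We have $\mathbb E|Q|=N/B^3$, $\mathbb E|\mathcal L|\le4N/B^3$ and $n^2N^{3/5}\le N/B^3$. By Lemma C.1, a round costs at most $CNB^{-3}\log B$ in expectation. Since $s^2\le NB^{1/4}$, the total expected cost is at most
$$Cs^2B^{-2}\log B+CNB^{-2}\log^2B\le N/B.\qquad∎$$

#### Step 4: all scales

Let $b_i=K^{2^i}$, and let $I$ be the least index with $b_I^{40}\ge N$. Since $K^{160}<N$, we have $I\ge3$ and $b_I=b_{I-1}^2<N^{1/20}$.

Apply Lemma C.4 with $B=b_I,b_{I-1},\dots,b_2$ in turn. Its hypothesis holds at the start because $\Phi(\Omega)\le N$. It is passed on because $b_i^{20}=b_{i-1}^{40}$. At the end,
$$|U|\le\Phi(U)\le K^{80}.$$
The total failure probability is at most $2/K^4$. The expected cost before any failure is at most $2N/K^4$.

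#### Step 5: the remaining points

Put $W=\lceil90\log K\rceil$. A screening at this level loses a point of $U$ with probability at most $2K^{-10}$.

*Case $s^2\ge N$.* Screen the whole cube. This costs $2WN$ queries, plus a term of expectation at most $N/K^4$.

*Case $s^2<N$.* Apply Lemma C.2 with $M=1$ and $\rho=K^{-100}$, at a cost of at most $Cs^2\log K$. Except with probability $4K^{-100}$, we get $|\Gamma|\le2NK^{-100}$ and $\|h-P_\Gamma h\|_{L_\infty}\le1$.

Next apply Lemma C.3 with $q=\lceil N/K^{10}\rceil$. Then $\mathbb E\sum_{x\in U}z(x)^2\le6K^{-10}$. So, except with probability $6K^{-10}$, we have $|z|\le1$ on $U$. In that case $|\widetilde h|\ge4$ on $U$, and hence $U\subseteq\mathcal L$. Finally, screen $\mathcal L$. Since $\mathbb E|\mathcal L|\le3NK^{-90}$, prediction and screening together have expected cost at most $N/K^4$.

In both cases $F=\Omega$ unless a failure has occurred. The cost before any failure is bounded by a deterministic quantity $C\min(s^2,N)\log K$ plus a nonnegative term of expectation at most $3N/K^4$. That term exceeds $N/K\le\min(s^2,N)$ with probability at most $3/K^3$. Stopping the algorithm after $C\min(s^2,N)\log K$ queries, with a larger $C$, thus adds at most $3/K^3$ to the failure probability. All failure probabilities together are at most $C/K$, which is at most $\delta$ for $K_0$ large. ∎

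### C.3 Proof of Lemma 4.5

By (4.3), the intensities in (4.4) sum to $k\ell$, and $\mathbb Ef(y)=a\ell\,\mathbf 1_A(y)=6\varepsilon\mathbf 1_A(y)$. The sparsity of $f$ is at most $\sum_SZ_S\sim\operatorname{Poisson}(k\ell)$. Since $s\ge2k\ell$, it exceeds $s$ with probability at most $e^{-k\ell/3}$.

For $|\lambda a|\le1$, the Poisson moment generating function gives $\log\mathbb Ee^{\lambda(f(y)-\mathbb Ef(y))}\le k\ell a^2\lambda^2$. Taking $\lambda a=\pm1/(12k)$ yields
$$\mathbb P\big(|f(y)-\mathbb Ef(y)|>\varepsilon\big)\le2e^{-\ell/(144k)}.$$
For $C_1$ large, (4.5) implies $e^{-k\ell/3}+2Ne^{-\ell/(144k)}\le\delta/4$. Outside these events, $f$ is $s$-sparse and lies within $\varepsilon$ of $6\varepsilon\mathbf 1_A$. In particular, $\|f\|_{L_\infty}\le7\varepsilon\le1$. ∎
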